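\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pw}{\bar{P}_{\mathrm{e,w}}}
\newcommand{\Ps}{\bar{P}_{\mathrm{e,s}}}

\begin{document}
\title{A Two-Moment Proof of the Exact Random Coding Exponents\\ for the Asymmetric Broadcast Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Averbuch and Merhav found the exact random coding error exponents of both users of a discrete memoryless asymmetric broadcast channel, for the ensemble of fixed composition superposition codes, and gave three universal decoders that attain them. We give a short proof of these results, for arbitrary finite alphabets and at least two messages of each kind. The direct part is an application of Markov's inequality. The ensemble converse is an application of the Cauchy--Schwarz inequality to one joint type at a time, and it needs only the mean and the second moment of the number of codewords of that type in a cloud. No large deviations analysis of these numbers is required. The argument determines the ensemble average error probabilities, at every block length, up to explicit polynomial factors.
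\end{abstract}

\section{Introduction}

In the asymmetric broadcast channel (ABC), one transmitter addresses two receivers. The \emph{weak user} needs only a common message, while the \emph{strong user} needs a private message as well. K\"orner and Marton \cite{KM77} determined the capacity region of this model. The codes that achieve it are the superposition codes of Cover \cite{Cover} and Bergmans \cite{Bergmans}, in which the common message selects a cloud of codewords and the private message selects a codeword in that cloud.

Achievable error exponents for such codes were obtained by Gallager \cite{Gallager}, by K\"orner and Sgarro \cite{KS80}, and by Kaspi and Merhav \cite{KaspiMerhav}. For the fixed composition ensemble, Merhav \cite[Theorem 2]{Merhav14} expressed the exact exponent of the weak user as a nested optimization. Averbuch and Merhav \cite{AM} then reduced the exact exponents of both users to a single minimization each, and showed that they are attained universally, by variants of the maximum mutual information (MMI) decoder. These results, Theorems 1--4 of \cite{AM}, are the subject of this paper. Later treatments include that of Cao and Tan \cite{CaoTan}, who allow erasures, and \cite[Section 4.4.1]{Toolbox}, where superposition coding serves as an application of type class enumeration.

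The difficulty lies with the weak user, whose optimal decoder compares sums of exponentially many likelihoods. Both the score of the correct cloud and the scores of its competitors are random. In \cite{Merhav14,AM} they are controlled through the upper and lower tails of the \emph{type class enumerators}, which count the codewords of a cloud that have a given joint type with the channel output. The score of the correct cloud is quantized, and a threshold is located below which it is very unlikely to fall. In \cite{AM} this is done for two families of decoding metrics, a third family is analyzed for the strong user, and the resulting optimization problems are then compared.

The proof given here never computes the distribution of a score. For the converse, we fix the channel output and one joint type. The codewords of this type are equally likely to have been sent, and a decoder must err on all of those outside the cloud that it chooses. Their number is at least the sum of some i.i.d.\ counts minus the largest of them. Lemma 2 below bounds the expectation of this difference by means of two moments, and the ratio of the moments is already the expression that appears in the exponent. The same lemma, applied inside a cloud, completes the converse for the strong user. For the direct part, a deterministic inequality between two of the universal metrics (Lemma 1) reduces the analysis of all three decoders to Markov's inequality. The only external facts used are the standard estimates for the number and the sizes of type classes.

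The tools themselves are old. The first step of Lemma 2 is the factor-of-two inequality of Cover and Hart \cite{CoverHart}, which also underlies the near-optimality of decoding by posterior sampling \cite{MM}; Santhi and Vardy \cite{SV} apply a bound of this kind to code ensembles. The second step uses the Cauchy--Schwarz inequality in the manner of de Caen \cite{deCaen}, whose bound was used by Scarlett, Mart\'inez and Guill\'en i F\`abregas \cite{SMG} to prove ensemble tightness for multiuser maximum-metric decoders. Keeping only competitors of the transmitted type is a familiar device in ensemble converses (see, e.g., \cite{Merhav20}), and the first moment bound in our direct part is the usual property of the MMI metric \cite{CK11}. The exponents and the decoders are due to \cite{AM}. Our contribution is the proof, together with the finite-length bounds that it gives. We do not revisit the Gallager-style bounds of \cite{AM}, or its intermediate formulas for general decoding metrics.

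Section 2 sets up the model and recalls the facts about types that we need. Section 3 states the results. Sections 4 and 5 prove the finite-length bounds for the weak user and the strong user, respectively, and Section 6 passes to the limit.

\section{Notation Conventions and Problem Formulation}

\subsection{Notation Conventions}

Vectors of length $n$ are written in bold face, with capital letters when they are random. The type class of a type $Q$ is $\T(Q)$, and $\T(Q_{X|U}|\bu)$ is a conditional type class given $\bu$. Information measures under a distribution $Q$ carry the subscript $Q$. Those under the joint type of given sequences carry a hat, as in $\hat I_{\bu\bz}(U;Z)$. Logarithms are natural, $[t]_+=\max\{t,0\}$, and
\[
D(Q_{Z|UX}\|W|Q_{UX})=\sum_{u,x,z}Q(u,x,z)\ln\frac{Q(z|u,x)}{W(z|x)} .
\]

\subsection{Problem Formulation}

The alphabets $\mathcal U,\mathcal X,\mathcal Y,\mathcal Z$ are finite. The strong user observes the output of a memoryless channel $W_1(y|x)$, and the weak user that of a memoryless channel $W_2(z|x)$. Fix a block length $n$, a joint type $P_{UX}$ of that length, and integers $M_y=e^{nR_y}$ and $M_z=e^{nR_z}$. The code consists of $M_z$ independent clouds. Cloud $i\in\{0,\dots,M_z-1\}$ has a center $\bU_i$, uniform on $\T(P_U)$, and codewords $\bX_{ij}$, $j\in\{0,\dots,M_y-1\}$, which given $\bU_i$ are independent and uniform on $\T(P_{X|U}|\bU_i)$. The decoders know the centers and the codewords. A uniformly distributed pair $(i,j)$ is sent by transmitting $\bX_{ij}$.

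The strong user must recover $(i,j)$, and the weak user must recover $i$. For every code, their error probabilities are minimized by the maximum likelihood (ML) decoders
\begin{equation}\label{ML}
\operatorname*{arg\,max}_{i,j}W_1(\by|\bx_{ij})
\qquad\text{and}\qquad
\operatorname*{arg\,max}_{i}\sum_jW_2(\bz|\bx_{ij}),
\end{equation}
with ties broken arbitrarily. Let $\Ps$ and $\Pw$ be the error probabilities of these decoders, averaged over the ensemble. The random coding exponents are
\begin{equation}\label{limits}
E_{\mathrm s}(R_y,R_z)=\lim_{n\to\infty}-\frac{\ln\Ps}{n},\qquad
E_{\mathrm w}(R_y,R_z)=\lim_{n\to\infty}-\frac{\ln\Pw}{n}.
\end{equation}
Because of integrality, $P_{UX}$, $R_y$ and $R_z$ depend on $n$. In asymptotic statements we assume that they converge, to an arbitrary distribution and arbitrary finite rates, and we denote the limits by the same symbols. We assume throughout that $M_z\ge2$ and, for the strong user only, that $M_y\ge2$. Thus, as in \cite{Merhav14}, a zero rate means a subexponential number of messages, and not the absence of anything to decode.

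\subsection{Preliminaries}

We use the following facts \cite[Chapter 2]{CK11}. There are at most $(n+1)^{|\mathcal A||\mathcal B|}$ joint types on $\mathcal A\times\mathcal B$. For each such type $Q$ and each $\boldsymbol a\in\T(Q_A)$,
\begin{equation}\label{size}
(n+1)^{-|\mathcal A||\mathcal B|}e^{nH_Q(B|A)}\le|\T(Q_{B|A}|\boldsymbol a)|\le e^{nH_Q(B|A)} .
\end{equation}
The case $|\mathcal A|=1$ covers ordinary type classes. Put
\[
\kappa=(n+1)^{|\mathcal U||\mathcal X|\max\{|\mathcal Y|,|\mathcal Z|\}} .
\]
The rest of this subsection is written for $Z$ and $W_2$, and applies equally to $Y$ and $W_1$.

Let $Q=Q_{UXZ}$ be a joint type with $Q_{UX}=P_{UX}$; sums over $Q$ will always range over such types. Let $(\bU,\bX)$ be a cloud center and one of its codewords, so that $(\bU,\bX)$ is uniform on $\T(P_{UX})$. For fixed $\bz\in\T(Q_Z)$ and for $\bu$ with $(\bu,\bz)\in\T(Q_{UZ})$, define
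\[
a_Q=\Pr\{(\bU,\bz)\in\T(Q_{UZ})\},\qquad
b_Q=\Pr\{(\bu,\bX,\bz)\in\T(Q)\mid\bU=\bu\}.
\]
Then $a_Qb_Q=\Pr\{(\bU,\bX,\bz)\in\T(Q)\}$. Each of these three probabilities is a ratio of two class sizes, so (\ref{size}) gives
\begin{equation}\label{ab}
a_Qe^{nI_Q(U;Z)},\quad b_Qe^{nI_Q(X;Z|U)},\quad a_Qb_Qe^{nI_Q(UX;Z)}\ \in\ [\kappa^{-1},\kappa].
\end{equation}
Summing the last two of these over at most $\kappa$ types shows that, for every $\bz$ and every $\bu\in\T(P_U)$,
\begin{equation}\label{mmi}
\E\Big\{e^{n\hat I_{\bU\bX\bz}(UX;Z)}\Big\}\le\kappa^2,\qquad
\E\Big\{e^{n\hat I_{\bu\bX\bz}(X;Z|U)}\,\Big|\,\bU=\bu\Big\}\le\kappa^2 .
\end{equation}
Finally, $W_2(\bz|\bx)$ takes a single value $w_Q$ for all $(\bu,\bx,\bz)\in\T(Q)$. If $\hat Q$ denotes the random joint type of the transmitted center, the transmitted codeword and the channel output, then $\Pr\{\hat Q=Q\}=w_Q|\T(Q_{Z|UX}|\bu,\bx)|$, and hence
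\begin{equation}\label{typeprob}
\kappa^{-1}e^{-nD(Q_{Z|UX}\|W_2|P_{UX})}\le\Pr\{\hat Q=Q\}\le e^{-nD(Q_{Z|UX}\|W_2|P_{UX})}.
\end{equation}

\section{Main Results}

\subsection{Exact Random Coding Error Exponents}

For a distribution $Q_{UXZ}$, let
\begin{align}
\Gamma(Q_{UXZ})&=I_Q(U;Z)+[I_Q(X;Z|U)-R_y]_+ \label{Gamma1}\\
&=\max\{I_Q(U;Z),\ I_Q(UX;Z)-R_y\}, \label{Gamma2}
\end{align}
where the second form follows from the chain rule. Define $\Gamma(Q_{UXY})$ in the same way, and set
\begin{align*}
E_z(Q_{UXZ})&=[\Gamma(Q_{UXZ})-R_z]_+,\\
E_y(Q_{UXY})&=\min\big\{[\Gamma(Q_{UXY})-R_z]_+,\ [I_Q(X;Y|U)-R_y]_+\big\}.
\end{align*}

\noindent\textbf{Theorem 1} (\cite[Theorem 1]{AM})\textbf{.} Under the assumptions of Section 2.2, the limits (\ref{limits}) exist, and with $Q_{UX}=P_{UX}$,
\begin{align}
E_{\mathrm s}(R_y,R_z)&=\min_{Q_{Y|UX}}\big\{D(Q_{Y|UX}\|W_1|P_{UX})+E_y(Q_{UXY})\big\},\label{Es}\\
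E_{\mathrm w}(R_y,R_z)&=\min_{Q_{Z|UX}}\big\{D(Q_{Z|UX}\|W_2|P_{UX})+E_z(Q_{UXZ})\big\}.\label{Ew}
\end{align}

\subsection{Universal Decoders}

Let $Q_{ij}$ be the joint type of $\bu_i$, $\bx_{ij}$ and the output observed by the user in question. Assign to cloud $i$ the two scores
\begin{equation}\label{scores}
F_i=\max_j\Gamma(Q_{ij}),\qquad S_i=\frac1{M_y}\sum_je^{nI_{Q_{ij}}(UX;Z)},
\end{equation}
with $Y$ in place of $Z$ for the strong user. Neither score depends on the channel.

\medskip
\noindent\textbf{Theorem 2} (\cite[Theorems 2--4]{AM})\textbf{.} Under the assumptions of Section 2.2, each of the decoders $\arg\max_iF_i$ and $\arg\max_iS_i$ for the weak user has random coding exponent $E_{\mathrm w}(R_y,R_z)$. The decoder $\arg\max_{i,j}\Gamma(Q_{ij})$ for the strong user has random coding exponent $E_{\mathrm s}(R_y,R_z)$.

\subsection{Finite-Length Bounds}

Both theorems will follow from the next one. In it, $\Pw^{\,\mathrm U}$ is the ensemble average error probability of either of the two universal decoders of the weak user, and $\Ps^{\,\mathrm U}$ is that of the universal decoder of the strong user.

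\medskip
\noindent\textbf{Theorem 3.} For every $n$, every joint type $P_{UX}$, and all integers $M_z\ge2$ and $M_y\ge1$,
\begin{equation}\label{finw}
\frac1{18\kappa}\,\E\big\{e^{-nE_z(\hat Q_{UXZ})}\big\}\le\Pw\le\Pw^{\,\mathrm U}\le\kappa^2\,\E\big\{e^{-nE_z(\hat Q_{UXZ})}\big\}.
\end{equation}
If, in addition, $M_y\ge2$, then
\begin{equation}\label{fins}
\frac1{18\kappa}\,\E\big\{e^{-nE_y(\hat Q_{UXY})}\big\}\le\Ps\le\Ps^{\,\mathrm U}\le2\kappa^2\,\E\big\{e^{-nE_y(\hat Q_{UXY})}\big\}.
\end{equation}

We make two remarks.

\noindent$\bullet$ The middle inequalities express the optimality of ML decoding, so only the outer ones need proof. The lower bounds concern the ensemble average, and not individual codes.

\noindent$\bullet$ The treatment of ties does not affect the exponents. Our upper bounds count every tie as an error. Doing so for the decoders (\ref{ML}) at most doubles their error probabilities, because when the largest of several likelihoods is attained twice, their sum is at most twice the sum with one largest term removed.

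\section{Universal Bin Index Decoding for the Weak User}

\subsection{The Direct Part}

\noindent\textbf{Lemma 1.} For every code, every channel output and every $i$, we have $e^{nF_i}\le S_i$.

\smallskip
\noindent\textbf{Proof.} Fix $j$. Keeping only the $j$th term of $S_i$ gives $S_i\ge e^{n[I_{Q_{ij}}(UX;Z)-R_y]}$. Also, $S_i$ is an average of terms that are all at least $e^{n\hat I_{\bu_i\bz}(U;Z)}$. By (\ref{Gamma2}), $S_i\ge e^{n\Gamma(Q_{ij})}$. \hfill$\Box$

\medskip
Suppose that $(0,0)$ is sent, so that $\hat Q=Q_{00}$; the argument is the same for any other pair. If either universal decoder errs, then some $i\ne0$ has $F_i\ge F_0$ or $S_i\ge S_0$. In both cases, Lemma 1 gives $S_i\ge e^{nF_0}\ge e^{n\Gamma(\hat Q)}$.

Condition on $(\bU_0,\bX_{00},\bZ)$. The other clouds are independent of this triple, so by (\ref{mmi}) the conditional mean of $S_i$ is at most $\kappa^2$ for every $i\ne0$. The union bound and Markov's inequality yield
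\begin{equation}\label{wrongcloud}
\Pr\Big\{\exists\, i\ne0:\ S_i\ge e^{n\Gamma(\hat Q)}\,\Big|\,\bU_0,\bX_{00},\bZ\Big\}
\le\min\big\{1,\ M_z\kappa^2e^{-n\Gamma(\hat Q)}\big\}
\le\kappa^2e^{-n[\Gamma(\hat Q)-R_z]_+}.
\end{equation}
Taking expectations proves the upper bound in (\ref{finw}).

\subsection{The Ensemble Converse}

\noindent\textbf{Lemma 2.} Let $K_1,\dots,K_m$, $m\ge2$, be i.i.d.\ nonnegative random variables with mean $\mu>0$ and second moment $\nu<\infty$, and let $K$ be their sum. Then
\[
\E\Big\{K-\max_iK_i\Big\}\ \ge\ \frac{\E\{K\}}{2+8\nu/(m\mu^2)} .
\]

\noindent\textbf{Proof.} Put $\Delta=K-\max_iK_i$ and $T=\sum_{i\ne l}K_iK_l$, the sum being over ordered pairs. Then
\[
T=K^2-\sum_iK_i^2\le K^2-\max_iK_i^2\le2K\Delta .
\]
Hence $T\le\sqrt{2\Delta}\cdot\sqrt{KT}$, and the Cauchy--Schwarz inequality gives $(\E\{T\})^2\le2\,\E\{\Delta\}\,\E\{KT\}$. By independence,
\[
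\E\{T\}=m(m-1)\mu^2,\qquad \E\{KT\}=m(m-1)\big[2\nu\mu+(m-2)\mu^3\big].
\]
Therefore, using $m-1\ge m/2$ in the last step,
\[
\E\{\Delta\}\ge\frac{m(m-1)\mu^3}{4\nu+2(m-2)\mu^2}\ge\frac{m\mu}{2+8\nu/(m\mu^2)}. \tag*{$\Box$}
\]

For a type $Q$ and a fixed $\bz\in\T(Q_Z)$, call the pair $(i,j)$ a \emph{match} if $(\bU_i,\bX_{ij},\bz)\in\T(Q)$. Let $N_i$ be the number of matches in cloud $i$, and let $N=\sum_iN_i$. Given any decoder, let $L$ be the number of matches $(i,j)$ for which its decision on $\bz$ would be wrong if $(i,j)$ had been sent. These counts depend on $Q$, on $\bz$ and on the code. Every match has likelihood $w_Q$, so
\begin{align}
\Pr\{\hat Q=Q\}&=\frac{w_Q}{M_yM_z}\sum_{\bz\in\T(Q_Z)}\E\{N\},\label{count1}\\
\Pr\{\text{error},\ \hat Q=Q\}&=\frac{w_Q}{M_yM_z}\sum_{\bz\in\T(Q_Z)}\E\{L\},\label{count2}
\end{align}
where the expectations are over the code, with $\bz$ fixed. It is thus enough to compare $\E\{L\}$ with $\E\{N\}$.

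The decoder names one cloud, so $L\ge N-\max_iN_i$. The counts $N_i$ are i.i.d. With probability $a_Q$, the center satisfies $(\bU_i,\bz)\in\T(Q_{UZ})$, and then $N_i$ is binomial with parameters $M_y$ and $b_Q$. Otherwise, $N_i=0$. The first two moments of $N_i$ therefore satisfy
\[
\mu=a_QM_yb_Q,\qquad \nu\le a_Q\big(M_y^2b_Q^2+M_yb_Q\big).
\]
By (\ref{ab}) and (\ref{Gamma2}),
\[
\frac{\nu}{\mu^2}\le\frac1{a_Q}+\frac1{M_ya_Qb_Q}
\le\kappa e^{nI_Q(U;Z)}+\kappa e^{n[I_Q(UX;Z)-R_y]}\le2\kappa e^{n\Gamma(Q)} .
\]
Lemma 2, with $m=M_z$, now gives
\begin{equation}\label{across}
\E\Big\{N-\max_iN_i\Big\}\ge\frac{\E\{N\}}{2+16\kappa e^{n[\Gamma(Q)-R_z]}}\ge\frac{\E\{N\}}{18\kappa}\,e^{-n[\Gamma(Q)-R_z]_+}.
\end{equation}
By (\ref{count1}) and (\ref{count2}), it follows that $\Pr\{\text{error},\ \hat Q=Q\}\ge(18\kappa)^{-1}e^{-nE_z(Q)}\Pr\{\hat Q=Q\}$. Summing over $Q$ proves the lower bound in (\ref{finw}).

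\section{Universal Decoding for the Strong User}

We keep the notation of Section 4, with $Y$ and $W_1$ replacing $Z$ and $W_2$.

\subsection{The Direct Part}

Suppose again that $(0,0)$ is sent, and condition on $(\bU_0,\bX_{00},\bY)$. An error requires $\Gamma(Q_{ij})\ge\Gamma(\hat Q)$ for some $(i,j)\ne(0,0)$. If $i\ne0$, then $S_i\ge e^{n\Gamma(\hat Q)}$ by Lemma 1, and the probability that this occurs is bounded by (\ref{wrongcloud}).

It remains to treat $i=0$. Write $\hat I=I_{\hat Q}(X;Y|U)$. We claim that
\begin{equation}\label{samecloud}
\Pr\big\{\exists\,j\ne0:\ \Gamma(Q_{0j})\ge\Gamma(\hat Q)\,\big|\,\bU_0,\bX_{00},\bY\big\}\le\kappa^2e^{-n[\hat I-R_y]_+}.
\end{equation}
This is trivial if $\hat I\le R_y$, so let $\hat I>R_y$. The first term of (\ref{Gamma1}) is the same for all codewords of cloud $0$, and so $\Gamma(Q_{0j})\ge\Gamma(\hat Q)$ forces $I_{Q_{0j}}(X;Y|U)\ge\hat I$. For $j\ne0$, the codeword $\bX_{0j}$ is conditionally uniform on $\T(P_{X|U}|\bU_0)$. By (\ref{mmi}) and Markov's inequality, the last event has conditional probability at most $\kappa^2e^{-n\hat I}$, and the union bound over $j$ gives (\ref{samecloud}).

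The bounds (\ref{wrongcloud}) and (\ref{samecloud}) add up to at most $2\kappa^2e^{-nE_y(\hat Q)}$. Taking expectations proves the upper bound in (\ref{fins}).

\subsection{The Ensemble Converse}

Fix $Q$ and $\by\in\T(Q_Y)$, and let $\chi_{ij}$ be the indicator that $(i,j)$ is a match. The decoder names one pair, so $L\ge N-\max_{i,j}\chi_{ij}$. Consequently,
\begin{equation}\label{twoL}
L\ge N-\max_iN_i\qquad\text{and}\qquad L\ge\sum_i\Big(N_i-\max_j\chi_{ij}\Big).
\end{equation}
The expectation of the first bound was estimated in (\ref{across}). For the second, condition on $\bU_i$. If $(\bU_i,\by)\in\T(Q_{UY})$, then the indicators $\{\chi_{ij}\}_j$ are i.i.d.\ with mean $b_Q$, and Lemma 2 applies with $m=M_y$ and $\mu=\nu=b_Q$. Otherwise, they all vanish. Averaging over $\bU_i$, summing over $i$ and using (\ref{ab}), we obtain
\begin{equation}\label{within}
\E\{L\}\ge\frac{\E\{N\}}{2+8/(M_yb_Q)}\ge\frac{\E\{N\}}{10\kappa}\,e^{-n[I_Q(X;Y|U)-R_y]_+}.
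\end{equation}
Together, (\ref{across}), (\ref{twoL}) and (\ref{within}) give $\E\{L\}\ge(18\kappa)^{-1}e^{-nE_y(Q)}\E\{N\}$. The lower bound in (\ref{fins}) follows from (\ref{count1}) and (\ref{count2}) as before. This completes the proof of Theorem 3. \hfill$\Box$

\section{Proof of Theorems 1 and 2}

Since $(\ln\kappa)/n\to0$, it suffices to show that the expectations in (\ref{finw}) and (\ref{fins}) have the exponents (\ref{Ew}) and (\ref{Es}). We do this for the weak user; the other case is identical. Write $P^{(n)}_{UX}$ for the type used at length $n$, and $P_{UX}$ for its limit.

Let $\mathcal Q$ be the compact set of distributions $Q_{UXZ}$ that vanish wherever $W_2(z|x)=0$. Outside $\mathcal Q$, the divergence in (\ref{Ew}) is infinite. The function
\[
J(Q)=D(Q_{Z|UX}\|W_2|Q_{UX})+E_z(Q)
\]
is jointly continuous in $Q\in\mathcal Q$ and the rates. Let $J_n$ be its minimum, at the length-$n$ rates, over the types in $\mathcal Q$ with marginal $P^{(n)}_{UX}$. By (\ref{typeprob}), and since there are at most $\kappa$ types,
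\[
\kappa^{-1}e^{-nJ_n}\le\E\big\{e^{-nE_z(\hat Q)}\big\}\le\kappa e^{-nJ_n}.
\]
Let $J^*$ be the right-hand side of (\ref{Ew}). Every limit point of the minimizing types lies in $\mathcal Q$ and has marginal $P_{UX}$, so $\liminf J_n\ge J^*$. Conversely, let $Q^*_{Z|UX}$ attain $J^*$, with $Q^*(\cdot|u,x)=W_2(\cdot|x)$ whenever $P_{UX}(u,x)=0$. For each $(u,x)$, round the numbers $nP^{(n)}_{UX}(u,x)Q^*(z|u,x)$, $z\in\mathcal Z$, up or down to integers while preserving their sum. Zeros remain zeros, so this produces types in $\mathcal Q$, with marginal $P^{(n)}_{UX}$, that converge to $P_{UX}\times Q^*_{Z|UX}$. Hence $\limsup J_n\le J^*$, and Theorems 1 and 2 follow. \hfill$\Box$

\end{document}
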